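# Sharp Connectivity Limits for Active Battery Equalization Systems With Fixed Equalizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hypergraph model of Ouyang *et al.*, the speed of an active battery equalization system under linear feedback is set by its connectivity, the second smallest eigenvalue of its Laplacian matrix. This index has been used to rank known structures. We ask how large it can be over all structures. We consider $n$ series-connected cells and $n_e$ fixed, lossless equalizers of the four types in that model, where modules consist of consecutive cells and parallel equalizers are allowed. For $n_e<n^2/3$, we prove that the connectivity is at most $\lfloor(3n_e+1)/n\rfloor$. Every positive even value of this bound is attained for suitable $n$ and $n_e$, and the bound is within 2 of the optimum when $n$ is a power of two. With the minimum number $n_e=n-1$, the optimum is exactly 2 for every even $n$ and every sufficiently large odd $n$. The layer-based structure is therefore globally optimal for this index, and exceeding it takes more than $n/18$ additional equalizers. If the gains are also free, subject to a fixed sum, and $n$ is a power of two, the unique optimum is the layer-based structure with the gain halved from each layer to the next.

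**Index Terms.** Active battery equalization, hypergraph, algebraic connectivity, structure optimization.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $1_A$, $1_n$ | Indicator vector of module $A$; all-ones vector |
| $C$, $c_l$ | Incidence matrix; incidence vector of equalizer $l$ |
| $F_l$ | Integer matrix that bounds $c_lc_l^T$ from above |
| $K$ | Positive diagonal gain matrix |
| $n$, $n_e$ | Numbers of cells and equalizers |
| $x$, $\bar x$ | State-of-charge vector; its projection onto $1_n$ |
| $x_A$, $x(A)$ | Restriction of $x$ to $A$; sum of $x$ over $A$ |
| $\lambda(C)$ | Connectivity $\lambda_{n-1}(CC^T)$ |
| $\Lambda(n,n_e)$ | Largest attainable connectivity |
| $\nabla_j$, $\tau_j$ | Difference matrix of order $j$; associated trace |

## I. Introduction

A series-connected battery pack must stop discharging when its first cell is empty. Active equalizers recover the stranded capacity by moving charge until all cells have the same state of charge (SOC). The speed of this process depends strongly on where the equalizers are connected, so a designer must choose both their number and their placement.

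System-level studies have approached this choice by comparing candidates. Chen *et al.* [2] analyzed the series-based, layer-based, and module-based structures, and Preindl *et al.* [3] compared balancing hardware by linear programming. Ouyang *et al.* [1] described cell-cell (CC), module-module (MM), cell-pack-cell (CPC), and cell-module-cell (CMC) equalizers by a single incidence matrix $C$. They showed that a fixed structure needs at least $n-1$ equalizers and proposed $\lambda_{n-1}(CC^T)$ as an index of speed. Among their six structures, the layer-based one has the largest index, equal to 2.

When only CC equalizers are used, this index is the algebraic connectivity of a graph [4]. Its maximization has been studied for a given number of edges [5] and over edge weights [6], [7]. Recently, Chi *et al.* [8] and Cioabă *et al.* [9] proved Kolokolnikov's conjecture that a simple graph with $2n-4$ edges has algebraic connectivity at most 2. These results do not cover MM equalizers. One such equalizer can add $n$ to the trace of $CC^T$, so the usual trace estimate allows a connectivity of order $n$ with only $n-1$ equalizers.

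This leaves a question that, to our knowledge, has not been asked: can some other arrangement beat the layer-based structure, and how much can additional equalizers help? We answer it by examining the junctions between cells. However large its modules are, an equalizer is wired to at most four junctions. We combine this fact with a trace inequality for integer matrices due to McKee and Yatsyna [10] and Mitchell [11].

For the fixed, lossless systems defined in Section II, the contributions are as follows.

1. For $n_e<n^2/3$, the connectivity is at most $\lfloor(3n_e+1)/n\rfloor$. Matching constructions give the exact optimum on explicit ranges of $n_e$.
2. With $n-1$ equalizers, the optimum is 2 for all even and all sufficiently large odd $n$. Up to $n/18$ additional equalizers cannot raise it.
3. For a given total gain and $n$ a power of two, the jointly optimal structure and gains are determined and shown to be unique, up to splitting an equalizer into parallel copies.

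Section II states the design problem. Section III develops the tools, and Section IV proves the performance limits. Section V evaluates them for two pack sizes, and Section VI concludes.

## II. Active Equalization Systems and the Design Problem

### A. Overview of Admissible Systems

The cells are numbered $1,\dots,n$ along the string, with $n\ge2$, and the junctions are numbered $0,\dots,n$. A *module* is a nonempty set of consecutive cells $(s,t]=\{s+1,\dots,t\}$. Following [1], the incidence vectors have the following forms, up to sign.

1. A CC or MM equalizer has $c_l=1_A-1_B$, where $A$ and $B$ are disjoint modules of equal size. The CC case is $|A|=1$. The equalizer is *adjacent* if $A\cup B$ is a module.
2. A CMC or CPC equalizer has $c_l=1_{\{i\}}-1_B/|B|$, where $B$ is a module, $i\in B$, and $|B|\ge2$. In the CPC case, $B$ is the whole pack.

These forms neglect conversion losses and differences in cell voltage.

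**Assumption 1.** The matrix $C=[c_1,\dots,c_{n_e}]$ is constant, and each column has one of the two forms above. Columns may repeat, and each copy counts toward $n_e$.

Since $C^T1_n=0$, the connectivity and its optimum under Assumption 1 are

$$\lambda(C)=\min_{x\ne\bar x}\frac{\|C^Tx\|^2}{\|x-\bar x\|^2},\qquad \Lambda(n,n_e)=\max_C\lambda(C).$$

The optimum is nondecreasing in $n_e$. Adding a constant to $x$ leaves the quotient unchanged, and $\|x\|\ge\|x-\bar x\|$. Hence, for any fixed module $A$,

$$\|C^Tx\|^2\ge q\|x\|^2\ \text{ whenever } x(A)=0\quad\Longrightarrow\quad\lambda(C)\ge q. \tag{1}$$

The *layer-based system* on a module $A$ of $2^h$ cells has layers $j=1,\dots,h$. Layer $j$ divides $A$ into blocks of $2^j$ cells and connects the two halves of each block. Its incidence vectors are the classical Haar vectors, with squared norm $2^j$. Together with $1_A$, the vectors of all layers form an orthogonal basis on $A$, so

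$$\|x_A\|^2=\frac{x(A)^2}{|A|}+\sum_{j=1}^h2^{-j}\sum_{l\in\text{layer }j}(c_l^Tx)^2. \tag{2}$$

In particular, the layer-based system on the whole pack has $n-1$ equalizers and connectivity 2.

### B. Equalization Time Analysis

The next assumption is needed only to translate eigenvalues into times.

**Assumption 2.** The cells have equal capacities, and the equalization currents are $KC^Tx$ for a constant $K$. Without external current, the model of [1] is then $x(k+1)=(I-dCKC^T)x(k)$, where $d$ is proportional to the sampling period $T_0$. The period is short enough that $d\|CKC^T\|<1$.

Let $T_e$ be the time needed to reach $\|x-\bar x\|\le n\epsilon$. For a controllable system and an initial imbalance of norm $\delta>n\epsilon$, diagonalization gives the worst case

$$\max T_e=T_0\left\lceil\frac{\log(\delta/(n\epsilon))}{-\log\bigl(1-d\,\lambda_{n-1}(CKC^T)\bigr)}\right\rceil. \tag{3}$$

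For a given common gain, maximizing $\lambda(C)$ therefore minimizes the worst-case equalization time.

## III. Development of Bounds and Constructions

### A. Junction Representation of Equalizers

Extend $x\in\mathbb R^n$ by zeros, and define

$$(\nabla_1x)_i=x_{i+1}-x_i\quad(0\le i\le n),$$

$$(\nabla_2x)_i=x_{i+1}-2x_i+x_{i-1}\quad(0\le i\le n+1).$$

By Kirchhoff's current law, $\nabla_1c_l$ lists, up to sign, the currents in the wires of equalizer $l$. For a symmetric matrix $N$, set $\tau_j(N)=\operatorname{tr}(\nabla_jN\nabla_j^T)$. Both difference matrices are injective, so $\tau_j(N)>0$ for every nonzero $N\succeq0$. Direct calculation gives

$$\tau_1(I)=2n,\quad\tau_2(I)=6n,\quad\tau_1(1_A1_A^T)=2,\quad\tau_2(1_A1_A^T)=\begin{cases}6,&|A|=1,\\4,&|A|\ge2.\end{cases} \tag{4}$$

For a CC or MM equalizer, let $F_l=c_lc_l^T$. For a CMC or CPC equalizer, let $F_l=2\cdot1_{\{i\}}1_{\{i\}}^T+1_B1_B^T$.

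**Lemma 1.** Each $F_l$ is an integer matrix with $F_l\succeq c_lc_l^T$, and its traces are given in Table I. Moreover, $\tau_1(c_lc_l^T)\le6$, with equality exactly for adjacent CC and MM equalizers.

**Table I. Traces of the equalizer matrices**

| Equalizer | $\tau_1(F_l)$ | $\tau_2(F_l)$ |
|---|---|---|
| Adjacent CC | 6 | 20 |
| Nonadjacent CC | 4 | 10 or 12 |
| Adjacent MM | 6 | 12 |
| Nonadjacent MM | 4 | 6 or 8 |
| CMC or CPC | 6 | 16 |

*Proof.* For a CC or MM equalizer, put $g=\nabla_1c_l$. Up to sign, its nonzero entries are $(1,-2,1)$ in the adjacent case and $(1,-1,-1,1)$ otherwise. The first four rows follow from $\tau_1(F_l)=\|g\|^2$ and $\tau_2(F_l)=2\|g\|^2-2\sum_ig_ig_{i+1}$.

For a CMC or CPC equalizer,

$$\left(x_i-\frac{x(B)}{|B|}\right)^2\le2x_i^2+\frac{2x(B)^2}{|B|^2}\le x^TF_lx.$$

The last row follows from (4). Here $F_l$ has rank two, so $F_l\ne c_lc_l^T$ and $\tau_1(c_lc_l^T)<6$. ∎

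### B. Trace Bounds for Integer Matrices

**Lemma 2.** Every positive definite symmetric $n\times n$ integer matrix $N$ satisfies $\tau_1(N)\ge2n$ and $\tau_2(N)\ge2n+1$.

*Proof.* Call a symmetric matrix *connected* if the graph of its nonzero off-diagonal entries is connected. By [10], [11], a connected positive semidefinite integer matrix $M$ of order $p$ satisfies

$$\operatorname{tr}M\ge p+\operatorname{rank}M-1. \tag{5}$$

We recall the induction for completeness. The claim is clear if $p=1$ or if all diagonal entries are at least 2. Otherwise, connectedness excludes zero diagonal entries, and we may assume $M_{11}=1$. Let $v$ be the rest of the first column. The Schur complement $M'$ of $M_{11}$ is integral and positive semidefinite, with order $p-1$ and rank $\operatorname{rank}M-1$. Suppose it has $\gamma$ components. Each meets the support of $v$, because $M$ is connected. Thus $\|v\|^2\ge\gamma$, and the induction hypothesis gives

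$$\operatorname{tr}M=1+\|v\|^2+\operatorname{tr}M'\ge1+\gamma+(p-1)+(\operatorname{rank}M-1)-\gamma.$$

This is (5).

Now take $M=\nabla_jN\nabla_j^T$, which has order $n+j$ and rank $n$. Its kernel consists of the constant sequences for $j=1$ and the affine sequences for $j=2$. Its row sums therefore vanish, so the indicator of each component lies in its kernel. A nonconstant zero-one sequence of length at least three is not affine. Hence $M$ is connected, and (5) gives $\tau_j(N)\ge2n+j-1$. ∎

### C. Systems With a Prescribed Connectivity

For an integer $q\ge2$, let $b$ be the smallest power of two with $b\ge q$. For $n\ge b$, write $n=mb+r$ with $0\le r<b$, and define

$$f(q)=\sum_{j\ge1}2^{-j}\left\lceil\frac q{2^j}\right\rceil,\qquad n_q=(n-r)f(q)+rb-1. \tag{6}$$

**Lemma 3.** There is a system with $n_q$ equalizers and $\lambda(C)\ge q$. If $2^v$ divides $q$, then $f(q)\le(q+2^{1-v})/3$.

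*Proof.* Divide the first $mb$ cells into modules $A_1,\dots,A_m$ of size $b$, and install the following equalizers.

1. In each module, use the layer-based system with $\lceil q/2^j\rceil$ copies of every equalizer of layer $j$.
2. Connect $A_1$ to each other module by one MM equalizer.
3. Connect each of the last $r$ cells to every cell of $A_1$ by a CC equalizer.

The terms of $f(q)$ with $2^j>b$ sum to $1/b$. The three steps therefore use $(n-r)f(q)-m$, $m-1$, and $rb$ equalizers, for a total of $n_q$.

Suppose $x(A_1)=0$. Step 2 contributes $\sum_ix(A_i)^2$ to $\|C^Tx\|^2$. By (2) and $q\le b$, Steps 1 and 2 together contribute at least $q\sum_i\|x_{A_i}\|^2$. In Step 3, a leftover cell $p$ contributes $\sum_{i\in A_1}(x_p-x_i)^2\ge bx_p^2\ge qx_p^2$. Now (1) gives $\lambda(C)\ge q$.

Finally, $\lceil q/2^j\rceil-q/2^j$ is zero for $j\le v$ and at most $1-2^{v-j}$ for $j>v$. Summing the geometric series gives the bound on $f(q)$. ∎

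**Remark 1.** Since $f(2)=1$, a connectivity of at least 2 is obtained with $n-1$ equalizers for even $n$, and with $n$ equalizers for odd $n$.

## IV. Equalization Performance Limits Based on the Unified Model

Assumption 1 is in force throughout this section.

### A. Joint Selection of the Structure and the Gains

**Theorem 1.** For any number of equalizers and any positive diagonal $K$,

$$\lambda_{n-1}(CKC^T)\le\frac{3n}{n^2-1}\operatorname{tr}K. \tag{7}$$

Merge parallel copies by adding their gains. Equality then holds if and only if $n$ is a power of two, the system is layer-based, and every gain in layer $j$ equals $\mu2^{-j}$ for a single constant $\mu>0$.

*Proof.* Let $\mu=\lambda_{n-1}(CKC^T)$ and $P=I-1_n1_n^T/n$. Then $CKC^T\succeq\mu P$. By (4) and Lemma 1,

$$\mu(2n-2/n)\le\tau_1(CKC^T)\le6\operatorname{tr}K,$$

which is (7). Equality holds exactly when $CKC^T=\mu P$ and all equalizers are adjacent CC or MM equalizers. By (2), the stated system has both properties.

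Conversely, suppose equality holds, so that $\mu>0$. For a module $E$, let $w(E)$ be the gain of the equalizer joining its two halves, or zero if there is none. For adjacent modules,

$$(x(A)-x(B))^2=2x(A)^2+2x(B)^2-x(A\cup B)^2.$$

The forms $x(E)^2$ are linearly independent. Indeed, in a nontrivial combination, a longest module $\{i,\dots,j\}$ would be the only one contributing the monomial $x_ix_j$. We may thus compare coefficients in $x^TCKC^Tx=\mu x^TPx$. This gives $w((0,n])=\mu/n$ and

$$w(E)=2\sum_{E':\,E\text{ is a half of }E'}w(E'),\qquad2\le|E|<n. \tag{8}$$

By (8), every module of positive weight arises from the pack by repeated halving. Also, each half of such a module is a single cell or has positive weight itself, and hence even size. Therefore $n$ is a power of two and the system is layer-based. Equation (8) then gives $w(E)=\mu/|E|$ on its blocks. ∎

### B. A Prescribed Number of Equalizers

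With equal gains, integrality allows the bound to be rounded down, although the connectivity itself need not be an integer.

**Theorem 2.** Let $n_e<n^2/3$ and $U=\lfloor(3n_e+1)/n\rfloor$. Then

$$\Lambda(n,n_e)\le U. \tag{9}$$

This bound is sharp in the following senses.

(a) Let $q$ be even with $2\le q<n$ and $b\le n$, in the notation of (6). Then

$$\Lambda(n,n_e)=q\qquad\text{for }\ n_q\le n_e\le\frac{(q+1)n-2}{3}.$$

This range is nonempty if $b$ divides $n$. It is also nonempty if $4$ divides $q$ and $n\ge24q^2$.

(b) If $n\ge6$ is divisible by 3, then $\Lambda(n,4n/3-1)=3$.

(c) If $n$ is a power of two, then $\Lambda(n,n_e)\ge U-2$. For any $n\ge12U^2$, we have $\Lambda(n,n_e)\ge U-3$.

*Proof.* The hypothesis gives $U\le n$. If $U=n$, then $3n_e=n^2-1$, and (9) follows from (7) with $K=I$.

Suppose that $U<n$ and $\lambda(C)>U$. The matrix $CC^T-UI+1_n1_n^T$ has eigenvalue $n-U>0$ on $1_n$ and is positive definite on the orthogonal complement. By Lemma 1,

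$$N=\sum_lF_l-UI+1_n1_n^T \tag{10}$$

is therefore a positive definite integer matrix. Lemmas 1 and 2 give

$$2n\le\tau_1(N)\le6n_e-2Un+2.$$

Thus $U+1\le(3n_e+1)/n$, which contradicts the definition of $U$. This proves (9).

(a) In the stated range, $3n_e+1<(q+1)n\le n^2$. Hence (9) gives $\Lambda\le q$, and Lemma 3 gives $\Lambda\ge q$. Since $b<2q$, Lemma 3 also yields

$$n_q\le\frac{(q+2^{1-v})n}{3}+rb-1,\qquad rb<4q^2. \tag{11}$$

The two claims of nonemptiness follow by taking $v=1$, $r=0$ in the first case and $v=2$ in the second.

(b) Divide the pack into triples. Connect all three pairs of cells within each triple, and connect the first triple $A_1$ to every other triple. This uses $4n/3-1$ equalizers. The CC equalizers of a triple $A$ contribute $3\|x_A\|^2-x(A)^2$ to $\|C^Tx\|^2$. Hence $\|C^Tx\|^2=3\|x\|^2$ when $x(A_1)=0$. Now apply (1) and (9).

(c) For the first claim, let $q$ be the even member of $\{U-1,U-2\}$. For the second, let it be the even member of $\{U-2,U-3\}$. There is nothing to prove if $q\le0$. Otherwise $b\le n$, with $r=0$ in the first case and $rb\le n/3$ in the second. In both cases, (11) gives $n_q\le Un/3-1\le n_e$, and Lemma 3 applies. ∎

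### C. The Minimum Number of Equalizers

**Theorem 3.** For every $n\ge2$, we have $\Lambda(n,n-1)\le2$. Equality holds for every even $n$ and every sufficiently large odd $n$.

*Proof.* Since $n-1<n^2/3$, the upper bound follows from (9). Remark 1 settles even $n$.

Let $n$ be odd and large. The construction leaves three cells without a CC equalizer and recovers each of their SOCs by averaging many MM signals. Choose $h$ with $0.45n\le2^h<0.9n$, and set

$$R=(0,2^h],\qquad W=(n-2^h)/20,\qquad\ell=2\lceil\sqrt n\,\rceil.$$

Then $15W<2^h$ and $h\ell=o(W)$. Junction $t$ is said to have *position* $(t-2^h)/W$. To *reference* a module $A$ outside $R$, of even size at most $2^h$, means to install an equalizer between $A$ and $(0,|A|]$.

*Step 1.* Install the layer-based system on $R$.

*Step 2.* Choose junctions $a_1,a_2,a_3$ within distance 1 of $2^h+4W$, $2^h+6W$, and $2^h+12W$, with $a_1,a_3$ even and $a_2$ odd. Call the three cells $a_\nu+1$ *exceptional*. They separate the four regions

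$$(2^h,a_1],\quad(a_1+1,a_2],\quad(a_2+1,a_3],\quad(a_3+1,n].$$

Both end junctions are even for the first and third regions, and both are odd for the other two. Reference each region.

*Step 3.* Choose integers $\rho_1,\rho_2,\rho_3$ within distance 1 of $3W,3W,7W$, with $\rho_1$ even and $\rho_2,\rho_3$ odd. For each pair $(a,\rho)=(a_\nu,\rho_\nu)$ and $0\le i\le h$, put $\pi_i=i\bmod2$ and

$$s_i=a+\pi_i-\rho-i(\ell+1),\qquad t_i=a+\pi_i+\rho+i(\ell+1).$$

For $i\ge1$, one of $(s_i,s_{i-1}]$ and $(t_{i-1},t_i]$ has size $\ell$ and the other has size $\ell+2$. Call them $S_i$ and $L_i$, respectively. The module $S_i$ is on the left exactly when $i$ is odd. Install $2h+3$ equalizers as follows.

- Connect $(s_i,a+\pi_i]$ to $(a+\pi_i,t_i]$ for $0\le i\le h$.
- Connect $S_i$ to $((i-1)\ell,i\ell]\subset R$ for $1\le i\le h$.
- Reference $(s_0,t_0]$ and $(s_h,t_h]$. Their sizes are even and less than $15W$.

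*Step 4.* Mark the junctions $2^h$, $n$, and all $a_\nu$, $a_\nu+1$, $s_i$, $t_i$. The $s_i$ and $t_i$ have the parity of $a+\rho$. Up to $o(1)$, their positions are 1 and 7 for $\nu=1$, 3 and 9 for $\nu=2$, and 5 and 19 for $\nu=3$. Each therefore has the same parity as the ends of the region containing it.

The $6h+14$ marked junctions are distinct and cut $(2^h,n]$ into $6h+13$ pieces. Three pieces are the exceptional cells. Every other piece $A$ has even size at least $\ell$. Install on each such piece the system of Remark 1, with $|A|-1$ equalizers.

Steps 2 and 3 use $4+3(2h+3)=6h+13$ equalizers, one per piece. The total is thus $(2^h-1)+(n-2^h)=n-1$.

*Estimates.* By (1), we may assume $x(R)=0$. Write $y_t=x_1+\dots+x_t$, and call $c_l^Tx$ the *signal* of equalizer $l$. Let $Z$ be the Euclidean norm of the signals from Steps 2 and 3 and from the layers $j\ge2$ of Step 1. All implied constants below are absolute.

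Let $t\le2^h$ be even, and expand $x_R$ in the Haar basis. The first layer contributes nothing to $y_t$. In each other layer at most one signal contributes, with a coefficient of magnitude at most $1/2$. By the Cauchy–Schwarz inequality, $|y_t|\le\frac12\sqrt h\,Z$. It follows that

$$|x(A)|=O(\sqrt h)Z \tag{12}$$

for every referenced module $A$ and for every $A=S_i$. The same bound holds for $\sum_{i=1}^hx(S_i)$, which equals $y_{h\ell}$ plus a sum of $h$ distinct signals.

Fix $\nu$. The first family of Step 3 has signals $z_i=2y_{a+\pi_i}-y_{s_i}-y_{t_i}$, and

$$(-1)^{i-1}(z_i-z_{i-1})=2x_{a+1}+x(S_i)-x(L_i). \tag{13}$$

The modules $S_i$ and $L_i$ partition $(s_h,t_h]\setminus(s_0,t_0]$. Summing (13) therefore gives

$$2h\,x_{a+1}=\sum_{i=1}^h(-1)^{i-1}(z_i-z_{i-1})-2\sum_{i=1}^hx(S_i)+x((s_h,t_h])-x((s_0,t_0]).$$

Each of the four terms on the right has magnitude $O(\sqrt h)Z$. Hence every exceptional cell satisfies

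$$|x_{a+1}|=O(h^{-1/2})Z. \tag{14}$$

We next bound $y$ at the marked junctions. Since $y_{2^h}=0$, (12) and (14) give the bound $O(\sqrt h)Z$ at $a_\nu$, $a_\nu+1$, and $n$. The same bound holds at $s_0$ and $t_0$, because $y_{t_0}+y_{s_0}=2y_a-z_0$ and $(s_0,t_0]$ is referenced. By (12)–(14), it also holds for each $x(L_i)$. Adding at most $h$ module sums gives $|y_t|=O(h^{3/2})Z$ at every marked junction. Consequently, for large $n$,

$$2\sum_{\text{pieces }A}\frac{x(A)^2}{|A|}=O\!\left(\frac1h+\frac{h^4}{\ell}\right)Z^2\le\frac{Z^2}2. \tag{15}$$

Finally, decompose

$$2\|x\|^2=2\|x_R\|^2+2\sum_{\text{pieces }A}\left(\|x_A\|^2-\frac{x(A)^2}{|A|}\right)+2\sum_{\text{pieces }A}\frac{x(A)^2}{|A|}.$$

By (2), the first term is at most $Z^2/2$ plus the sum of the squared first-layer signals of Step 1. By Remark 1, the second is at most the sum of the squared signals of Step 4. By (15), the third is at most $Z^2/2$. Thus $2\|x\|^2\le\|C^Tx\|^2$, and $\lambda(C)\ge2$. ∎

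**Remark 2.** Some restriction on odd $n$ is necessary. For $n=3$, two CC equalizers on different pairs give connectivity 1. A CMC or CPC column has squared norm below 1, which forces an eigenvalue of $C^TC$ below 1. Hence $\Lambda(3,2)=1$. The odd construction above is asymptotic. At practical odd sizes, Remark 1 reaches 2 with one more equalizer.

**Remark 3.** The limit 2 is caused by the series connection. If modules could be arbitrary sets of cells, the $n-1$ nonconstant columns of a normalized Hadamard matrix would give connectivity $n$.

### D. The Effect of Redundant Equalizers

**Theorem 4.** Let $n\ge3$. If $\lambda(C)>2$, then

$$n_e\ge n-1+\frac{2n+9}{36}. \tag{16}$$

In particular, $\Lambda(n,n_e)=2$ whenever $n\le n_e\le n-1+n/18$.

*Proof.* Let $\sigma=n_e-n+1$. Let $\alpha$ count the adjacent CC equalizers, and let $\beta$ count the CMC and CPC equalizers. The matrix (10), with $U$ replaced by 2, is positive definite. Lemma 2, Table I, and (4) give

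$$2n+1\le12n_e+8\alpha+4\beta-12n+4,$$

that is,

$$2n+9\le12\sigma+8\alpha+4\beta. \tag{17}$$

The Gram matrix $C^TC$ has $n-1$ eigenvalues greater than 2. Hence any subspace of $\mathbb R^{n_e}$ on which

$$\|Cu\|^2\le2\|u\|^2 \tag{18}$$

has dimension at most $\sigma$. We exhibit two such subspaces.

The CMC and CPC columns have a Gram matrix of trace at most $\beta$. At least half of its eigenvalues are therefore at most 2, which gives $\beta\le2\sigma$.

Next, group the adjacent CC equalizers by their location $(i,i+1)$. A location with $p\ge2$ copies supports a subspace of $\ker C$ of dimension $p-1\ge p/2$. Among the locations with one copy, at least half share the same parity of $i$. Their columns are orthogonal and have squared norm 2. The coordinates of these columns and the kernel subspaces have disjoint supports. Together they span a subspace of dimension at least $\alpha/2$ on which (18) holds. Thus $\alpha\le2\sigma$.

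Substitution in (17) gives $2n+9\le36\sigma$, which is (16). The last claim follows from Remark 1. ∎

## V. Results and Discussion

### A. Exact Optima for Two Pack Sizes

Table II lists ranges on which Theorems 2–4 determine the optimum over all admissible structures. It uses $f(4)=3/2$, $f(6)=9/4$, $f(8)=11/4$, and $f(16)=43/8$.

**Table II. Numbers of equalizers for which the optimum is determined**

| $\Lambda(n,n_e)$ | $n_e$ for $n=96$ | $n_e$ for $n=128$ |
|---|---|---|
| 2 | 95–100 | 127–134 |
| 3 | 127 | not determined |
| 4 | 143–159 | 191–212 |
| 6 | 215–223 | 287–298 |
| 8 | 263–287 | 351–383 |
| 16 | 515–543 | 687–724 |

### B. Comparison With Existing Structures

For $n=128$, the values reported in [1] are $0.0006$ for the series-based system, 1 for the CPC system, and 2 for the layer-based system. Table II shows that no arrangement improves on the last value, even with seven more equalizers. For $n=96$, where the binary layer-based system is not defined, Remark 1 supplies an optimal system with 95 equalizers.

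Duplicating the whole layer-based system for $n=128$ gives connectivity 4 with 254 equalizers. Duplicating only its first layer gives the same value with 191, and no system with up to 212 equalizers does better.

Redistributing the gains helps without extra hardware. With $\operatorname{tr}K=n-1$, the gains of Theorem 1 raise the eigenvalue of the layer-based system from 2 to $3n/(n+1)$. For $n=128$ and short sampling periods, this reduces the worst-case time (3) by about one third.

### C. Scope of the Results

Like the index of [1], our bounds count every equalizer as one unit regardless of its voltage rating. Their interpretation as times requires Assumption 2 and does not cover saturated or constant-current operation. We have not determined which small odd $n$ satisfy $\Lambda(n,n-1)=2$, or the exact optimum between the ranges above. In particular, for $n\ge6$ divisible by 3, the number of redundant equalizers needed to exceed 2 is located only between $n/18$ and $n/3$.

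## VI. Conclusions

For fixed, lossless equalizers acting on consecutive cells, the series connection limits the connectivity to $\lfloor(3n_e+1)/n\rfloor$ whenever $n_e<n^2/3$. Explicit systems attain this limit on whole ranges of $n_e$. When $n$ is a power of two, the layer-based system is optimal among all systems with $n-1$ equalizers and remains unbeaten when up to $n/18$ are added. With gains halved from layer to layer, it is also the unique optimum for a given total gain. Locating the remaining jumps of $\Lambda(n,n_e)$ and allowing unequal cell capacities are natural next steps.
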